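# Marginal integration in generalized additive and interaction models: optimal rates and the smoothness of the link

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the model $E(Y|X,T)=G\{X^T\beta+m(T)\}$, where $T$ has arbitrary fixed dimension and $m$ is a sum of functions of at most $D$ coordinates. The function $m$ and the design density have Hölder smoothness $s$, and the density is bounded away from zero. The known link $G$ has a positive derivative and Hölder smoothness $\kappa>1$. Under moment and rank conditions, a corrected integration estimate of a main effect converges pointwise at the rate $n^{-\rho}$, up to a logarithmic factor, where
$$\rho=\min\Big\{\frac{s}{2s+1},\ \frac{4s}{4s+D+1},\ \frac{\kappa s}{2s+D}\Big\}.$$
It is asymptotically normal at the univariate rate if the first term is strictly the smallest. The exponent is minimax for every link of exact smoothness $\kappa$ that is at least as smooth as $m$, and for an explicit link of each smoothness $\kappa>1$. For $s=2$, the rate $n^{-2/5}$ is attainable in logit and probit models if and only if $D\le 11$. With the Laplace link it is already unattainable for $D\ge7$. In the additive case we obtain the oracle limit law for every $\kappa>1$.

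## 1 Introduction

In regression with many covariates one often wants a curve that describes the effect of a single covariate. Suppose that
$$E(Y|X,T)=G\{X^T\beta+m(T)\},\tag{1.1}$$
with a known link $G$ and $T\in[0,1]^d$. Marginal integration defines such a curve $m_1$ by averaging $m$ over all coordinates but the first, see Newey (1994), Tjøstheim and Auestad (1994) and Linton and Nielsen (1995). If $m$ is additive, $m_1$ is its first component. If interactions are present, $m_1$ is the main effect. We ask when $m_1$ can be estimated at the rate of a univariate regression function, and what the best rate is otherwise.

Härdle, Huet, Mammen and Sperlich (1998, Theorem 3.1), henceforth HHMS, prove asymptotic normality of an integration estimate in (1.1). They assume an additive $m$, two derivatives of the components and of the design density, and three derivatives of $G$. With second order kernels their theorem gives the rate $n^{-2/5}$ only for $d\le2$. Its bias involves the other components and the design density.

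For additive $m$ the restriction on $d$ has since been removed. Hengartner and Sperlich (2005) did this for integration estimates with the identity link. Horowitz and Mammen (2004) obtained the oracle limit law for a general link, and Yu, Park and Mammen (2008) developed smooth backfitting for this model. Liu, Härdle and Zhang (2017) include a linear part. As far as we know, these results for nonlinear links all use at least two derivatives of $G$. Wahl (2014) allows a complex nuisance function in a model with the identity link, provided it does not interact with the covariate of interest.

Less is known when $m$ contains interactions of order $D\ge2$. Stone (1994) and Huang (1998) give the $L_2$ rate $n^{-s/(2s+D)}$ for $s$-smooth functions and their components. For the identity link, Sperlich, Tjøstheim and Yang (2002) apply integration to pairwise interactions, and Cho and Liu (2026) study single effects under tensor product smoothness. For $D=d$ and the identity link, $m_1$ is a centred dose-response curve. Kennedy, Ma, McHugh and Small (2017) give a first order bias correction for that problem. Bonvini and Kennedy (2022) give higher order corrections and leave the minimax rate open.

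This paper treats all fixed $d$ and $D\le d$. We assume that $m$ and the conditional density of $T$ given $X$ are $s$-smooth, that the density of $T$ is bounded below, and that $G$ is $\kappa$-smooth with $\kappa>1$ and $G'>0$. Under moment and rank conditions we construct an estimate that is asymptotically normal at the rate $n^{-s/(2s+1)}$ whenever
$$D<\min\{4s+3,\ (2s+1)\kappa-2s\}.\tag{1.2}$$
It has the asymptotic variance found by HHMS, and its asymptotic bias depends on $m_1$ alone. For their smoothness orders $s=2$ and $\kappa=3$, condition (1.2) admits interactions up to order ten in any dimension.

We also determine the minimax exponent for every such link that is itself $s$-smooth, and for an explicit family of rougher links. Neither bound in (1.2) can be raised. In particular, a jump in a higher derivative of a known link can cost a power of $n$, even when the design distribution is known.

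Several ideas are borrowed. Truncated multiscale estimates of polynomial functionals go back to Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). One lower bound localizes the mixtures of Birgé and Massart (1995), in the spirit of Kennedy, Balakrishnan, Robins and Wasserman (2024). The other uses moment matching as in Lepski, Nemirovski and Spokoiny (1999). The main new step is an expansion in integrals indexed by trees, together with a variance bound in which $D$ replaces $d$.

Section 2 defines the estimate, and Section 3 gives its asymptotics. Section 4 contains the minimax result, which Section 5 specializes to binary responses. The assumptions and all proofs are in the appendix.

## 2 Estimation in models with interactions

We observe i.i.d. copies $O_i=(Y_i,X_i,T_i)$, $i\le n$, of $O=(Y,X,T)$. Here $X\in\mathbb R^p$ with $p\ge0$, and $T\in Q=[0,1]^d$ with $d\ge2$. Write $t=(t_1,t_{-1})$, and let $f,f_1,f_{-1}$ be the densities of $T$ and of these two parts. Let $\mathcal H_D$ consist of the sums of bounded functions of at most $D$ coordinates. We assume (1.1) with $m\in\mathcal H_D$.

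For weight functions $w_1,w_{-1}$ put $\pi_1=w_1f_1/\int w_1f_1$ and $\pi=w_{-1}f_{-1}/\int w_{-1}f_{-1}$. We estimate $m_1(\tau)$ at a fixed $\tau\in(0,1)$, where
$$\theta(t_1)=\int m(t_1,v)\pi(v)\,dv,\qquad m_1=\theta-\int\theta\pi_1 .\tag{2.1}$$
Throughout, $\bar D=\max(D,2)$ and
$$\epsilon_n=(\log n/n)^{s/(2s+D)},\qquad r_n=n^{-4s/(4s+\bar D+1)}+\epsilon_n^{\kappa}.\tag{2.2}$$
We write $\bar x=(1,x^T)^T$, $\eta(x,t)=x^T\beta+m(t)$ and $z(u)=G'(u)^2/V\{G(u)\}$, where $V$ is a working variance function.

For $S\subset\{1,\dots,d\}$, let $\Pi_S$ integrate out the coordinates outside $S$ with respect to Lebesgue measure. The ANOVA projection
$$\Pi=\sum_{|S|\le D}\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}\Pi_{S'}$$
is bounded in the supremum norm, maps into $\mathcal H_D$, and is the identity on $\mathcal H_D$.

The final smoothing uses $K_h(u)=h^{-1}K(u/h)$. Auxiliary smoothing uses a smooth kernel $L$ supported in $[0,1]$, with integral one and vanishing moments of orders $1\le l<s$. For $g\le1/2$, put $L_g(t,u)=g^{-1}L\{(u-t)/g\}$ if $t\le1/2$, and $L_g(t,u)=g^{-1}L\{(t-u)/g\}$ otherwise. For vectors take the product over the coordinates.

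Split the sample into halves, and each half into a fixed number of blocks of size of order $n$. The symbol "ave" denotes an average over one block unless stated otherwise. Quantities computed from the first half are called known, and they are held fixed in expectations.

**Step 1: pilot estimates.** From the first half, Lemma A2.1 constructs a smooth $\tilde m\in\mathcal H_D$ and a vector $\tilde\beta$ such that $\delta=(m-\tilde m,\beta-\tilde\beta)$ is uniformly of order $\epsilon_n$. Put
$$\tilde\eta(x,t)=x^T\tilde\beta+\tilde m(t),\qquad R=\frac{Y-G\{\tilde\eta(X,T)\}}{G'\{\tilde\eta(X,T)\}} .$$
For a known function $\psi(O,t)$ let $\Phi_\psi(u,t)=f(u)E\{\psi(O,t)|T=u\}$. Define the vector $F(t)$ and the tensors $B_l(t)$, $1\le l<\kappa$, as $\Phi_\psi(t,t)$ for
$$\psi=z\{\tilde\eta(X,t)\}\bar XR\qquad\text{and}\qquad \psi=\frac{zG^{(l)}}{l!\,G'}\{\tilde\eta(X,t)\}\,\bar X^{\otimes(l+1)},$$
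respectively. The choice $\psi=1$ gives $f$.

Estimate $B_l$ and $f$ by $\operatorname{ave}L_g(t,T_i)\psi(O_i,t)$, with $g=n^{-1/(2s+d)}$, on an unused block of the first half. The estimates $\hat B_l$ and $\hat f$ have uniform errors of order $n^{-c}$ for some $c=c(s,\kappa,d)>0$. We take $c$ so small that $n^{-2c}\ge\max(r_n,\epsilon_n)$ for large $n$.

An *error field* is an entry of $F$, of $B_l-\hat B_l$ or of $e_f=f-\hat f$, multiplied by a known bounded function. It has the form $e(t)=\Phi_\psi(t,t)-\hat\Phi(t)$ with known scalar functions $\psi$ and $\hat\Phi$.

**Step 2: expansion.** Partition vectors as $y=(y_0,y_1)\in\mathbb R\times\mathbb R^p$, and write
$$\hat B_1=\begin{pmatrix}\hat a&\hat a\hat x^T\\ \hat a\hat x&\hat C\end{pmatrix},\qquad \hat I=\int_Q(\hat C-\hat a\hat x\hat x^T).$$
For $U:Q\to\mathbb R^{1+p}$ define
$$(\mathcal NU)_1=\hat I^{-1}\int_Q(U_1-\hat xU_0),\qquad (\mathcal NU)_0=U_0/\hat a-\hat x^T(\mathcal NU)_1 .$$
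Let $y$ consist of a bounded function $y_0$ and a constant vector $y_1$. Then $\mathcal N(\hat B_1y)=y$. Put $\Pi y=(\Pi y_0,y_1)$, and let $B_l[y]$ be the contraction of $B_l$ with $l$ copies of $y$. Define
$$\Gamma(y)=\mathcal N\Big\{F-(B_1-\hat B_1)[\Pi y]-\sum_{2\le l<\kappa}\big(\hat B_l+(B_l-\hat B_l)\big)[\Pi y]\Big\}.\tag{2.3}$$
We shall see that $\delta$ is almost a fixed point of $\Gamma$. Let $\delta^*$ be the result of applying $\Gamma$ to zero $\lceil1/c\rceil$ times.

Let $\bar w_1,\bar w_{-1}$ be the weights divided by their sample means in the first half. With the marginals of $\hat f$, put $\hat K=K_h(t_1-\tau)-\bar w_1\hat f_1$ and $\hat\pi=\bar w_{-1}\hat f_{-1}$. For bounded $u:Q\to\mathbb R$ let
$$\Theta(u)=\int\hat K\hat\pi u-\int\bar w_1\hat\pi\,(\Pi_{\{1\}}e_f)\,\Pi u+\int\bar w_{-1}e_f\;\Pi\Pi_{\{2,\dots,d\}}\big\{(\hat K-\bar w_1\Pi_{\{1\}}e_f)\,\Pi u\big\}.\tag{2.4}$$
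The quantity to be estimated from the second half is $\Theta(\tilde m+\delta_0^*)$.

**Step 3: trees.** Consider a finite tree with a function $\phi_\alpha$ on $Q$ at each node $\alpha$, and a set $S$ with $|S|\le D$ on each edge. Choose a root. Starting from the leaves, each other node $\alpha$ sends $\Pi_S(\phi_\alpha\chi_\alpha)$ along the edge $S$ to its parent. Here $\chi_\alpha$ is the product of the functions that $\alpha$ has received. The *tree integral* is $\int\phi_\alpha\chi_\alpha$, evaluated at the root. It does not depend on the choice of root, because each $\Pi_S$ is self-adjoint.

Multiplying out (2.3) and (2.4) writes $\Theta(\tilde m+\delta_0^*)$ as a sum of a fixed number of tree integrals. At most one leaf carries $K_h(t_1-\tau)$, attached by the edge $\{1\}$. Every other node carries either a known bounded function or a single error field. To see this, note that each coordinate of $\Pi y$ is a linear combination of functions $\Pi_S(\cdot)$ with $|S|\le D$, that $\int_Q=\Pi_\emptyset$, and that $\Pi_S\Pi_{\{2,\dots,d\}}=\Pi_{S\setminus\{1\}}$.

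**Step 4: estimation of a tree integral.** A tree without error fields is known. A tree with one field equals $\int\chi e$ for a known $\chi$. We estimate it by
$$\operatorname{ave}\chi(T_i)\psi(O_i,T_i)-\int\chi\hat\Phi,\tag{2.5}$$
averaging over the whole second half.

Now let the tree have $k\ge2$ fields. Number their nodes, and give each its own block of the second half. Let $j_0=\lfloor(c/s)\log_2n\rfloor$, and let $J$ be the largest integer with $2^{-2sJ}\ge r_n$. For $j_0\le j\le J$ put
$$\hat e^{(j)}(t)=\operatorname{ave}L_{2^{-j}}(t,T_i)\psi(O_i,t)-\hat\Phi(t),\qquad e^{(j)}=E\hat e^{(j)}.$$
Set $\hat e^{(j_0-1)}=e^{(j_0-1)}=0$ and $e^{(J+1)}=e$. Then $e=\sum_{j=j_0}^{J+1}\Delta^je$, where $\Delta^je=e^{(j)}-e^{(j-1)}$.

Insert this sum at every field node. In each resulting term, let $\alpha$ be the last node with maximal level. Sum over the level of $\alpha$, keeping $\alpha$ and the other $k-1$ levels fixed. Let $j^*$ be the largest of these $k-1$ levels, and let $j^\circ$ be the sum of the remaining $k-2$. The node $\alpha$ now carries $e-e^{(j')}$, where $j'\in\{j^*-1,j^*\}$ is determined by the numbering.

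Put $\ell=J-j^*$. We discard the term if $j^\circ>3\ell$. For a retained term let
$$b=\begin{cases}2^{-J-3\ell/2}&\text{if }\ell\le j^\circ+J/\bar D,\\ 0&\text{otherwise.}\end{cases}\tag{2.6}$$
Take $\alpha$ as the root, and replace $\Delta^je$ by $\hat\Delta^je=\hat e^{(j)}-\hat e^{(j-1)}$ at the other field nodes. Let $\hat\chi$ be the product received by $\alpha$. Using the block and the field of $\alpha$, estimate the term by
$$\operatorname{ave}\int_0^1L_b(u,T_{i,1})\,\hat\chi(u,T_{i,-1})\,\psi\{O_i,(u,T_{i,-1})\}\,du-\int\hat\chi\,(\hat\Phi+\hat e^{(j')}).\tag{2.7}$$
For $b=0$, the first integral means evaluation at $u=T_{i,1}$.

Add the estimates of all retained terms of all trees. Then exchange the roles of the two halves and average the two results. This defines $\hat m_1(\tau)$. It is set to zero if a required inverse does not exist.

## 3 Asymptotics

Put $\eta_i=\eta(X_i,T_i)$, $a(t)=f(t)E[z\{\eta(X,T)\}|T=t]$ and
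$$\xi_i=K_h(T_{i,1}-\tau)\,\frac{\pi(T_{i,-1})}{a(T_i)}\,\frac{G'(\eta_i)}{V\{G(\eta_i)\}}\,\{Y_i-G(\eta_i)\}.$$
The assumptions are listed in Appendix A1. They define a class $\mathcal P(M)$ of distributions with an $s$-smooth index and design density, bounded $X$, exponential moments, and $\beta$ identified.

**Theorem 3.1** *Let $s>0$, $\kappa>1$ and $1\le D\le d$, and assume (A1)–(A5). Let $h\to0$, $nh\to\infty$ and $h^s\ge r_n$. Then, uniformly over $\mathcal P(M)$,*
$$\hat m_1(\tau)-\int K_h(u-\tau)m_1(u)\,du=\frac1n\sum_{i=1}^n\xi_i+O_P(r_n)+o_P\{(nh)^{-1/2}\}.\tag{3.1}$$

*(i) For $h^s=\max\{n^{-s/(2s+1)},r_n\}$, uniformly over $\mathcal P(M)$,*
$$\hat m_1(\tau)-m_1(\tau)=O_P\{n^{-s/(2s+1)}+r_n\}.$$

*(ii) Fix a distribution for which $\operatorname{Var}(Y|X=x,T=t)$ is continuous in $t$, and let $nhr_n^2\to0$. Under (1.2), all bandwidth conditions hold for $h\asymp n^{-1/(2s+1)}$. The left side of (3.1), multiplied by $\sqrt{nh}$, converges in distribution to $N(0,\sigma^2)$, where*
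$$\sigma^2=\int K^2\cdot\int\frac{\pi(v)^2f(\tau,v)}{a(\tau,v)^2}\,E\Big[z(\eta)\frac{\operatorname{Var}(Y|X,T)}{V\{G(\eta)\}}\,\Big|\,T=(\tau,v)\Big]dv$$
*and $\eta=\eta(X,T)$.*

This $\sigma^2$ is the variance in Theorem 3.1 of HHMS. For symmetric $K$ and twice continuously differentiable $m_1$, the centring in (3.1) is
$$m_1(\tau)+\tfrac12h^2m_1''(\tau)\int u^2K(u)\,du+o(h^2).$$
The other components, the interactions and derivatives of the design density do not enter this bias term. The theorem does not require a root-$n$ consistent estimate of $\beta$.

For additive $m$, the function $m_1$ does not depend on $\pi$. We can then choose the weight to reduce the variance, as Fan, Härdle and Mammen (1998) do for the identity link.

**Theorem 3.2** *Let $D=1$. In (2.4) delete the third integral and use $\hat\pi(v)=\hat a(\tau,v)/\int\hat a(\tau,v')\,dv'$. Under its assumptions, Theorem 3.1 then holds with $\pi(v)=a(\tau,v)/\int a(\tau,v')\,dv'$. If $\operatorname{Var}(Y|X,T)=\sigma_0^2V\{G(\eta)\}$, the limiting variance is*
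$$\sigma^2=\frac{\sigma_0^2\int K^2}{f_1(\tau)\,E\{z(\eta)|T_1=\tau\}} .$$

For $s=2$, this is the limit law of the local linear quasi-likelihood estimate that knows $\beta$ and all other components, see Fan, Heckman and Wand (1995). When $D=1$, condition (1.2) holds for every $\kappa>1$. Thus, in any fixed dimension, the oracle property needs only a Hölder continuous first derivative of the link.

## 4 Optimal rates

Fix $G$, $s$, $p$, $d$, $D$ and the weights. Call an exponent $\rho$ *attainable* if, for every $M$, some sequence of estimates of $m_1(\tau)$ has error $O_P(n^{-\rho})$ uniformly over $\mathcal P(M)$. Let $\kappa(G)\le\infty$ be the supremum of all $\kappa$ such that $G$ is in $C^\kappa$ on compact intervals. Put
$$\rho_1=\frac{s}{2s+1},\qquad\rho_2=\frac{4s}{4s+D+1},\qquad\rho_3=\frac{\kappa(G)s}{2s+D},\qquad\rho^*=\min(\rho_1,\rho_2,\rho_3).$$
For $\kappa>1$, define a binary response link $G_\kappa$ with $\kappa(G_\kappa)=\kappa$ by
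$$G_\kappa^{-1}(\mu)=\log\{\mu/(1-\mu)\}+(\mu-1/2)_+^\kappa .$$

**Theorem 4.1** *Assume (A4) for some $\kappa>1$, and (A5). Suppose that $G$ is in $C^s$ on compact intervals, or that $G$ is one of the links $G_\kappa$. Then the supremum of the attainable exponents is $\rho^*$.*

*If $\rho_3>\rho^*$, then $n^{-\rho^*}$ is the exact minimax rate. That is, $\rho^*$ is attainable, and for large $M$ and some $c_0>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check m}\ \sup_{P\in\mathcal P(M)}P\{|\check m-m_1(\tau)|\ge c_0n^{-\rho^*}\}>0 .$$

*If $G$ takes values in $(0,1)$, the same statements hold when $Y$ is restricted to be binary.*

The exponent $\rho_1$ comes from univariate smoothing. The exponent $\rho_2$ comes from a quadratic functional on the hyperplane $t_1=\tau$. The exponent $\rho_3$ reflects the error of approximating $G^{-1}$ by polynomials over the range of uncertainty of a $D$-dimensional fit. Its lower bound uses a known uniform design and a known $\beta$.

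For $D=d$, $p=0$ and the identity link, the theorem gives the pointwise minimax rate of a centred dose-response curve when the regression function and the joint density have the same smoothness.

Some questions remain open. When $\rho_3=\rho^*$, we determine only the exponent. For links rougher than $m$, the upper bound is general, but its sharpness is proved only for the links $G_\kappa$. The estimate uses $s$, $\kappa$, $D$ and $M$, and we make no claim about its computational cost.

## 5 Binary response models

Let $s=2$ and let $Y$ be binary. Condition (1.2) becomes $D<\min(11,5\kappa-4)$. Under (A1)–(A5), Theorems 3.1 and 4.1 give the following for every fixed $d\ge D$.

| Link | $\kappa(G)$ | Minimax exponent | Normal limit at rate $n^{-2/5}$ | Rate $n^{-2/5}$ unattainable |
|---|---|---|---|---|
| logit, probit | $\infty$ | $\min\{2/5,\ 8/(D+9)\}$ | $D\le10$ | $D\ge12$ |
| $G_3$ | $3$ | $\min\{2/5,\ 6/(D+4)\}$ | $D\le10$ | $D\ge12$ |
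| Laplace | $2$ | $\min\{2/5,\ 4/(D+4)\}$ | $D\le5$ | $D\ge7$ |
| $G_{3/2}$ | $3/2$ | $\min\{2/5,\ 3/(D+4)\}$ | $D\le3$ | $D\ge4$ |

For logit and probit models, the rate $n^{-2/5}$ is also attained at $D=11$. The Laplace link has $G'(u)=e^{-|u|}/2$. The single corner of this density lowers the critical order from eleven to six.

## A1 Assumptions

A function is in $C^s$ if its derivatives up to order $\lceil s\rceil-1$ are bounded and those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$. In particular, $C^2$ requires only a Lipschitz first derivative. The class $\mathcal P(M)$ consists of the distributions satisfying (A1)–(A3).

**(A1)** Model (1.1) holds with $m\in\mathcal H_D$, $\|m\|_{C^s}\le M$, $|\beta|\le M$ and $|X|\le M$. Moreover, $E\{\exp(|Y|/M)|X,T\}\le M$.

**(A2)** Given $X=x$, the vector $T$ has a density $f(\cdot|x)$ on $Q$ with $\|f(\cdot|x)\|_{C^s}\le M$. The marginal density satisfies $f\ge1/M$ on $Q$.

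**(A3)** If $p\ge1$, the smallest eigenvalue of $E\operatorname{Cov}(X|T)$ is at least $1/M$.

**(A4)** The link $G:\mathbb R\to\mathbb R$ has $G'>0$ and is in $C^\kappa$ on compact intervals, where $\kappa>1$. The function $V$ is positive and locally Lipschitz on $G(\mathbb R)$.

**(A5)** The weights $w_1$ on $[0,1]$ and $w_{-1}$ on $[0,1]^{d-1}$ are continuous, nonnegative and not identically zero. The kernel $K$ is bounded and supported in $[-1,1]$. It has integral one and vanishing moments of orders $1\le l<s$.

Two conditions are somewhat stronger than their counterparts in HHMS. Our exponential moment bound is conditional. For $p\ge1$, we assume smoothness of $f(\cdot|x)$, where they assume smoothness of certain conditional moments. On the other hand, our weights need not vanish near the boundary.

## A2 Proof of Theorem 3.1

Constants $C$ do not depend on $n$ or on $P\in\mathcal P(M)$. "With high probability" means with probability tending to one uniformly over $\mathcal P(M)$.

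We use a standard bound for kernel averages. Let $\psi(O,t,y)$ be bounded by $C(1+|Y|)$ and Hölder continuous in $(t,y)$ with constant $C(1+|Y|)$, where $y$ ranges over a bounded Euclidean set. If $ng^{|S|}\ge\log n$, then with high probability
$$\sup_{t,y}\Big|(\operatorname{ave}-E)\,\psi(O_i,t,y)\prod_{l\in S}L_g(t_l,T_{i,l})\Big|\le C\Big(\frac{\log n}{ng^{|S|}}\Big)^{1/2}.\tag{A2.1}$$
This follows from Bernstein's inequality on a grid of polynomial size in each of the $2^d$ subcubes on which $L_g$ is smooth in $t$.

**Lemma A2.1** *There are estimates $\tilde m\in\mathcal H_D$ and $\tilde\beta$, using a fixed number of blocks, such that $\|\tilde m\|_{C^s}\le M$, $|\tilde\beta|\le M$, and $\|\delta\|_\infty\le C\epsilon_n$ with high probability.*

*Proof.* Let $\mathcal K$ be a finite $n^{-1}$-net, in the supremum norm, of the pairs $\vartheta=(m,\beta)$ allowed in (A1). For $y\in\mathbb R^{1+p}$ with $|y|\le2M$ put
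$$U(t,y)=f(t)E[\bar X\{Y-G(\bar X^Ty)\}|T=t].$$
This function is Hölder continuous in $t$. By (A2.1), its kernel estimate $\hat U$ with bandwidth $n^{-1/(2s+d)}$ has uniform error at most $Cn^{-c}$ for small $c$. In the same way we obtain estimates $\check f$, $\check x$ and $\check I$ of $f$, $E(X|T=\cdot)$ and $E\operatorname{Cov}(X|T)$, with errors at most $Cn^{-c}$.

Let $\tilde\vartheta$ minimize $\sup_t|\hat U\{t,\tilde\vartheta(t)\}|$ over $\mathcal K$. Then $u=\sup_t|U\{t,\tilde\vartheta(t)\}|\le Cn^{-c}$. With $\delta=\vartheta-\tilde\vartheta$, the mean value theorem gives
$$U\{t,\tilde\vartheta(t)\}=f(t)E(\bar G'\bar X\bar X^T|T=t)\,\delta(t),$$
where $\bar G'$ lies between positive constants. The first coordinate shows that $\|\delta_0\|_\infty\le C(u+|\delta_1|)$. Multiplying by $\delta(t)^T$, integrating and using (A3) gives $|\delta_1|^2\le Cu(u+|\delta_1|)$. Hence $\|\delta\|_\infty\le Cn^{-c}$.

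Now suppose that the current estimate has error $\|\delta\|_\infty\le r\le Cn^{-c}$. Its residual satisfies
$$E(R|X,T)=\bar X^T\delta(T)+O(r^{\min(\kappa,2)}).\tag{A2.2}$$
On two fresh blocks, with $g^s=\epsilon_n$, compute
$$\check\delta_1=\check I^{-1}\operatorname{ave}\{X_i-\check x(T_i)\}R_i,\qquad \check\delta_0=\Pi\Big[\operatorname{ave}L_g(\cdot,T_i)\frac{R_i-X_i^T\check\delta_1}{\check f(T_i)}\Big].$$
Put $r'=\epsilon_n+n^{-c}r+r^{\min(\kappa,2)}$. By (A2.2) and Chebyshev's inequality, $|\check\delta_1-\delta_1|\le Cr'$ with high probability.

Since $\|\delta_0\|_{C^s}\le2M$, the conditional mean of the square bracket is $\delta_0+O(r')$. Also $\Pi\delta_0=\delta_0$. Each $\Pi_S$ occurring in $\Pi$ turns the bracket into a kernel average in at most $D$ coordinates. By (A2.1), its random part is $O(\epsilon_n)$ uniformly. Thus $\|\check\delta-\delta\|_\infty\le Cr'$.

The point of $\mathcal K$ nearest to $\tilde\vartheta+\check\delta$ therefore has error at most $Cr'$. As $\kappa>1$, each such step gains a fixed power of $n$ until the order $\epsilon_n$ is reached. A fixed number of steps suffices. ∎

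From now on we condition on the first half. We work on the event that Lemma A2.1 applies and that $\hat B_l$, $\hat f$ and the sample means of the weights have errors at most $Cn^{-c}$. By (A2.1), this event has high probability. Since $z(\tilde\eta)$ is bounded below, (A2) and (A3) show that $1/\hat a$ and $\hat I^{-1}$ are bounded. So $\mathcal N$ is bounded in the supremum norm.

**Reduction to tree integrals.** Taylor's formula gives
$$F=\sum_{1\le l<\kappa}B_l[\delta]+O(\epsilon_n^\kappa)$$
uniformly on $Q$. Since $\Pi\delta=\delta$ and $\mathcal N(\hat B_1\delta)=\delta$, we have $\Gamma(\delta)=\delta+O(\epsilon_n^\kappa)$.

For large $C_1$ and $n$, the ball of radius $C_1\epsilon_n$ contains $\delta$ and is mapped into itself by $\Gamma$, with Lipschitz constant $O(n^{-c})$. Consequently $\|\delta^*-\delta\|_\infty\le C(\epsilon_n^\kappa+n^{-1})$.

If $q$ is a bounded function of $t_1$, then $\Pi_{\{2,\dots,d\}}(qm)\in\mathcal H_D$. Hence every $\Pi$ in (2.4) can be dropped when $u=m$. This gives
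$$\Theta(m)=\int\{K_h(t_1-\tau)-\bar w_1f_1\}\,\bar w_{-1}f_{-1}\,m .$$
The sample means in $\bar w_1$ and $\bar w_{-1}$ have errors $O_P(n^{-1/2})$, and $|\Theta(u)|\le C\|u\|_\infty$. Therefore
$$\Theta(\tilde m+\delta_0^*)=\int K_h(u-\tau)m_1(u)\,du+O_P(\epsilon_n^\kappa+n^{-1/2}).\tag{A2.3}$$

**Approximation of the fields.** Put $\epsilon_n'=\epsilon_n^{\min(\kappa,2)}$. Every field satisfies $\|e\|_\infty\le Cn^{-c}$ and $|\psi|\le C(1+|Y|)$. Moreover, for each $t$, the function $\Phi_\psi(\cdot,t)$ is within $C\epsilon_n'$ of a function with $C^s$ norm at most $C$.

For $B_l$ and $f$, this last property follows from (A2), because $\psi$ then depends on $O$ only through $X$. For $F$, it follows from (A2.2), with the approximating function
$$u\mapsto\int z\{\tilde\eta(x,t)\}\,\bar x\bar x^T\delta(u)\,f(u|x)\,P_X(dx).$$

We next show that, for some $c'>0$,
$$\epsilon_n'\le Cn^{-c'}2^{-sJ(1+1/\bar D)}.\tag{A2.4}$$
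Recall that $2^{-sJ}\ge r_n^{1/2}$. If $\kappa\le2$, then $\epsilon_n'\le r_n$, and (A2.4) follows from $1+1/\bar D\le3/2$. If $\kappa>2$, it follows from (2.2) and
$$\frac{1+1/\bar D}{4s+\bar D+1}<\frac1{2s+\bar D},$$
which is equivalent to $\bar D>1$.

The moment conditions on $L$, together with $2^{-sj_0}\ge n^{-c}$, now give
$$\|e-e^{(j-1)}\|_\infty+\|\Delta^je\|_\infty\le C2^{-sj},\qquad j_0\le j\le J+1.\tag{A2.5}$$

**Lemma A2.2** *Put $\gamma(j)=2^{-2sj}+2^{\bar Dj}/n$. The estimate (2.7) of a retained term has variance at most*
$$\frac{C}{n\max(h,b)}\prod\gamma(j),$$
*where the product is over the levels of the $k-1$ field nodes other than $\alpha$.*

*Proof.* Say that a random function $\chi$ on $Q$ has *profile* $\varphi$ if $\{E\chi(t)^2\}^{1/2}\le\varphi(t_1)$ for all $t$. Extend $\varphi$ by zero outside $[0,1]$. Let $A_g\varphi(u)$ be its average over $[u-g,u+g]$, with $A_0\varphi=\varphi$, and put $[\varphi]=\|A_b\varphi\|_{L_2(\mathbb R)}$.

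For $g\ge b$ we have $A_g\varphi\le2A_{2g}A_b\varphi$. The inequalities of Young and Cauchy–Schwarz therefore give
$$\|A_g\varphi\|_2\le2[\varphi]\quad(g\ge b),\qquad\|\varphi\|_1\le C[\varphi],\qquad\big[\,|K_h(\cdot-\tau)|\,\big]\le C\max(h,b)^{-1/2}.\tag{A2.6}$$

Consider a node carrying $\hat\Delta^je$. Its random part is a centred average of i.i.d. functions $\zeta_i$ with
$$|\zeta_i(t)|\le C(1+|Y_i|)\,g^{-d}\,1\{|t-T_i|_\infty\le g\},\qquad g=2^{1-j}\ge b .$$
Let $\chi$ have profile $\varphi$ and be independent of the block of this node. By Minkowski's inequality, the conditional $L_2$ norm of $\Pi_S(\zeta_i\chi)(t)$ given $O_i$ is at most
$$C(1+|Y_i|)\,g^{-|S|}\,1\{|t_S-T_{i,S}|_\infty\le g\}\times\begin{cases}\varphi(t_1),&1\in S,\\ A_g\varphi(T_{i,1}),&1\notin S.\end{cases}$$
Square this bound and integrate over $O_i$. Since $f$ and $E(Y^2|T)$ are bounded, (A2.6) yields
$$E\operatorname{Var}\{\Pi_S(\chi\hat\Delta^je)(t)\,|\,\chi\}\le\frac{C}{ng^{|S|}}\times\begin{cases}\varphi(t_1)^2,&1\in S,\\ [\varphi]^2,&1\notin S.\end{cases}\tag{A2.7}$$
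By (A2.5), the conditional mean has profile $C2^{-sj}\varphi$ in the first case and $C2^{-sj}\|\varphi\|_1$ in the second.

Since $|S|\le\bar D$, the function sent by the node has profile $C\gamma(j)^{1/2}\varphi$ if $1\in S$. Otherwise it has the constant profile $C\gamma(j)^{1/2}[\varphi]$. The same holds for a nonrandom node, with its supremum norm in place of $\gamma(j)^{1/2}$.

Functions received from different neighbours use different blocks, so their profiles multiply. Only the branch containing the leaf $K_h$ can have a nonconstant profile. By induction from the leaves, $\hat\chi$ has a profile with
$$[\varphi]^2\le C\max(h,b)^{-1}\prod\gamma(j).\tag{A2.8}$$

Now condition (2.7) on all blocks except that of $\alpha$. The expected conditional variance is at most $C[\varphi]^2/n$. For the first part of (2.7), this follows from Minkowski's inequality, which bounds the $L_2$ norm of a summand given $O_i$ by $C(1+|Y_i|)A_b\varphi(T_{i,1})$. For the second part, it is the calculation leading to (A2.7), with $S=\emptyset$.

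The conditional mean of (2.7) is a tree integral with a nonrandom function at $\alpha$. This function differs from $e-e^{(j')}$ by at most
$$C(b^s+\epsilon_n')\,1\{b>0\},\tag{A2.9}$$
so its supremum norm is at most $C2^{-sj^*}$.

By the Efron–Stein inequality, the variance of this conditional mean is at most the sum, over the other field nodes, of the expected conditional variances given all remaining blocks. For such a node, with level $j$, take it as the root and apply (A2.7) with $S=\emptyset$. The bound (A2.8) holds with its factor $\gamma(j)$ replaced by $2^{-2sj^*}$, which is at most $\gamma(j)$. This proves the lemma. ∎

**Lemma A2.3** *For a tree with $k\ge2$ fields, the estimate of Step 4 has root mean squared error at most $C\{r_n+n^{-c}(nh)^{-1/2}\}$.*

*Proof.* Up to finitely many choices of nodes, the terms are indexed by $\ell$ and by the $k-2$ levels that make up $j^\circ$. For any $\lambda>0$, the sum of $2^{-\lambda j^\circ}$ over these levels is bounded. Recall also that $2^{-2sJ}\asymp r_n$.

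*Bias.* By (A2.5), each term is at most $C2^{-s(2j^*+j^\circ)}$ in absolute value. Discarded terms have $j^*>J-j^\circ/3$. Their sum is therefore at most
$$C2^{-2sJ}\sum2^{-sj^\circ/3}\le Cr_n.$$
Independence of the blocks and (A2.9) show that a retained term with $b=0$ is estimated without bias. For $b>0$, (2.6) and (A2.4) bound the bias by
$$C2^{-s(j^*+j^\circ)}(b^s+\epsilon_n')\le C2^{-2sJ}\big(2^{-s\ell/2-sj^\circ}+n^{-c'}\big).$$
There are $O\{(\log n)^{k-1}\}$ terms, so the total bias is $O(r_n)$.

*Variance.* We add the standard deviations of the terms. If $2^{\bar Dj^*}/n\le2^{-2sj^*}$, then $\gamma(j)\le2\cdot2^{-2sj}$ at all $k-1$ levels. By Lemma A2.2, these terms contribute at most $C2^{-sj_0}(nh)^{-1/2}\le Cn^{-c}(nh)^{-1/2}$.

For the other terms, $\gamma(j^*)\le2\cdot2^{\bar Dj^*}/n$. The definition of $J$ gives $n^2\ge2^{(4s+\bar D+1)J}$. Every level $j$ contributing to $j^\circ$ satisfies $4j/3\le j^*+j^\circ/3\le J$. Hence $n\ge2^{2(4s+\bar D+1)j/3}$, and
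$$\gamma(j)\le2\cdot2^{(\bar D-2)j/3-2sj}.$$
Lemma A2.2 now bounds the variance by
$$C\,2^{-4sJ}\,\frac{2^{-J-\bar D\ell+(\bar D-2)j^\circ/3-2sj^\circ}}{\max(h,b)}.\tag{A2.10}$$

If $b>0$, use $1/b=2^{J+3\ell/2}$ and $j^\circ\le3\ell$. Then (A2.10) is at most $Cr_n^2\,2^{-\ell/2-2sj^\circ}$.

If $b=0$, use $1/h\le r_n^{-1/s}\le C2^{2J}$. Then (A2.10) is at most $Cr_n^2\,2^{-\bar D(\ell-j^\circ-J/\bar D)-2sj^\circ}$, and in this case $\ell>j^\circ+J/\bar D$.

In both cases the square roots sum to $O(r_n)$. ∎

**Completion of the proof.** It remains to treat the trees with one field. By (2.3), every term of $\delta^*-\mathcal NF$ contains at least two fields. So the trees with one field come from $\int\hat K\hat\pi(\mathcal NF)_0$ and from the part of $\Theta(\tilde m)$ that is linear in $e_f$.

In all but one of them, $K_h$ is absent or is integrated over $t_1$ before it reaches the field. Then $\chi$ is bounded, and (2.5) has error $O_P(n^{-1/2})$.

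The exception is $\int K_h(t_1-\tau)\hat\pi F_0/\hat a$. Its estimation error is the centred average of
$$\hat\xi_i=K_h(T_{i,1}-\tau)\frac{\hat\pi(T_{i,-1})}{\hat a(T_i)}\,z\{\tilde\eta(X_i,T_i)\}R_i .$$
The functions $\hat\pi$, $\hat a$ and $\tilde\eta$ converge uniformly to $\pi$, $a$ and $\eta$. Hence $E(\hat\xi_i-\xi_i)^2=o(1/h)$. Since $E\xi_i=0$, the centred average of the $\hat\xi_i$ equals the average of the $\xi_i$ up to $o_P\{(nh)^{-1/2}\}$.

Combine this with (A2.3) and Lemma A2.3, and average over the two halves. This proves (3.1).

Part (i) follows because $E\xi_i^2\le C/h$ and because $\|m_1\|_{C^s}\le C$ makes the smoothing bias $O(h^s)$. For part (ii), dominated convergence gives $hE\xi_i^2\to\sigma^2$. Also $E|\xi_i|^3\le Ch^{-2}$, so Lyapunov's theorem applies. Finally, (1.2) implies $r_n=o\{n^{-s/(2s+1)}\}$. ∎

## A3 Proof of Theorem 3.2

The modified functional satisfies
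$$\Theta(m)=\int\{K_h(t_1-\tau)-\bar w_1f_1\}\,\hat\pi\,m.$$
Since $m$ is additive and $\int\hat\pi=1$, the function $\int m(\cdot,v)\hat\pi(v)\,dv$ differs from $m_1$ by a bounded constant. Moreover, $\int\{K_h(\cdot-\tau)-\bar w_1f_1\}=O_P(n^{-1/2})$ and $\int w_1f_1m_1=0$. So (A2.3) remains valid.

The new $\hat\pi$ is known and bounded, and it converges uniformly to the stated $\pi$. The rest of Appendix A2 therefore applies unchanged. Under the variance model,
$$\sigma^2=\sigma_0^2\int K^2\cdot\int\frac{\pi(v)^2}{a(\tau,v)}\,dv=\frac{\sigma_0^2\int K^2}{\int a(\tau,v)\,dv},$$
which is the asserted expression. ∎

## A4 Proof of Theorem 4.1

The upper bounds follow from Theorem 3.1(i), with $\kappa<\kappa(G)$ sufficiently close to $\kappa(G)$, or sufficiently large if $\kappa(G)=\infty$. Replacing $D=1$ by $\bar D=2$ has no effect, because $4s/(4s+3)>\rho_1$.

For the lower bounds we use two fuzzy hypotheses (Tsybakov 2009, Section 2.7.4). Suppose that two priors on $\mathcal P(M)$ give sample distributions at total variation distance at most $1/2$. Suppose also that under the two priors, $m_1(\tau)$ is within $o_P(\Delta_n)$ of two respective numbers that are $\Delta_n$ apart. Then every estimate errs by at least $\Delta_n/4$ with probability at least $1/4-o(1)$, for some distribution in the class.

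Let $H=G^{-1}$. Take $\beta=0$, and take $X$ uniform on $\{-1,1\}^p$ and independent of $(Y,T)$. Let $Y$ take two values that strictly enclose the compact interval of means used below. For a binary link these values are 0 and 1.

Under $P_0$, let $T$ be uniform and $E(Y|T)=\mu_0$. For $\iota\in\{0,1\}$ and a small function $\zeta$ with $\iota\int\zeta=0$, consider
$$f=1+\iota\zeta,\qquad E(Y|T)=\mu_0+\frac{\zeta(T)}{1+\iota\zeta(T)} .\tag{A4.1}$$
The likelihood ratio of one observation with respect to $P_0$ is $1+\zeta(T)W(Y)$, where $W(Y)=\iota+(Y-\mu_0)/\operatorname{Var}_0Y$ is bounded.

For small $g$, choose $\lfloor1/g\rfloor^{D-1}$ disjoint open cubes of side $g$ in $[0,1]^D$, whose centres $c_\nu$ have first coordinate $\tau$. For a smooth $\phi$ supported in $(-1/2,1/2)^D$ put
$$\phi_\nu(t)=\phi[\{(t_1,\dots,t_D)-c_\nu\}/g].$$
If the numbers $\omega_\nu$ are bounded, then $g^s\sum\omega_\nu\phi_\nu$ has bounded $C^s$ norm. Let $\phi_0$ be a smooth function supported in $(-1/2,1/2)$, with $\phi_0(0)=1$ and $\int\phi_0=0$.

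**The case $\rho^*=\rho_1$.** Keep the uniform design, and compare $m=H(\mu_0)$ with
$$m=H(\mu_0)+\varepsilon g^s\phi_0\{(t_1-\tau)/g\},\qquad g=n^{-1/(2s+1)}.$$
The Kullback–Leibler divergence between the sample distributions is at most $C\varepsilon^2$. The values of $m_1(\tau)$ differ by $\varepsilon g^s\{1+o(1)\}$. A small $\varepsilon$ gives the claim.

**The case $\rho^*=\rho_2<\rho_1$.** Here $D>4s+3$, and $\rho_3\ge\rho_2$ implies $\kappa(G)>2$. Choose $\mu_0$ so that $H$ is twice continuously differentiable and in $C^s$ near $\mu_0$. For $G_\kappa$ take $\mu_0=1/4$.

In (A4.1) we have $m=\Psi(\zeta)$, where $\Psi(x)=H\{\mu_0+x/(1+\iota x)\}$. Since $\Psi''(0)=H''(\mu_0)-2\iota H'(\mu_0)$, we can choose $\iota$ with $\Psi''(0)\ne0$.

Let $\phi=\phi_0^{\otimes D}$, $g=n^{-2/(4s+D+1)}$ and $\zeta=\varepsilon g^s\sum\omega_\nu\phi_\nu$, with independent uniform signs $\omega_\nu$. These distributions belong to $\mathcal P(M)$ for large $M$. They have $f_1=f_{-1}=1$, so the weights in (2.1) do not depend on the signs.

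Expand $\Psi$ to second order in (2.1). The linear term has mean zero and variance $O(g^{2s+D-1})=o(g^{4s})$. The quadratic contribution to the centring constant is $O(g^{2s+1})$. By continuity of $\pi$,
$$m_1(\tau)=\tfrac12\Psi''(0)\,\varepsilon^2g^{2s}\Big(\int\phi_0^2\Big)^{D-1}+o_P(g^{2s}).$$
Under $P_0$ we have $m_1(\tau)=0$.

Let $\zeta'$ be an independent copy of $\zeta$. Under $P_0$, the second moment of the likelihood ratio of the mixture is
$$E\Big(1+E_0W^2\int\zeta\zeta'\Big)^n\le\prod_\nu\cosh(C\varepsilon^2ng^{2s+D})\le\exp(C\varepsilon^4n^2g^{4s+D+1})=\exp(C\varepsilon^4).$$
For small $\varepsilon$, the total variation distance is at most $1/2$. Since $g^{2s}=n^{-\rho_2}$, the claim follows.

**The case $\rho^*=\rho_3<\rho_1$.** Choose a noninteger $\kappa'>\kappa(G)$ with $\kappa's/(2s+D)<\rho_1$. As $\kappa'>1$, this implies
$$D-1>2s(\kappa'-1).\tag{A4.2}$$
Fix an integer $k>\max(\kappa',2)$ and put
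$$\nabla_\lambda H(\mu)=\sum_{i=0}^k(-1)^i\binom kiH\{\mu+(1-i)\lambda\}.$$
We claim that, along a sequence $\lambda\to0$, there are $\mu_0$ and $0<\lambda_0\le\lambda$ with
$$\Omega:=|\nabla_{\lambda_0}H(\mu_0)|\ge\lambda^{\kappa'},\qquad|\nabla_{\lambda'}H(\mu_0)|\le2\Omega\quad(0\le\lambda'\le\lambda_0).\tag{A4.3}$$
All arguments of $H$ here lie in a fixed compact subinterval of $G(\mathbb R)$.

For $G_\kappa$, take $\mu_0=1/2$ and $\lambda_0=\lambda$. Then (A4.3) follows from $\nabla_\lambda H(1/2)=\lambda^\kappa+O(\lambda^k)$.

For the other links, the inverse function theorem shows that $H\notin C^{\kappa'}(\mathcal I)$ for some compact interval $\mathcal I$. A continuous function on $\mathcal I$ whose $k$th differences with step $\lambda$ are uniformly $O(\lambda^{\kappa'})$, for a noninteger $\kappa'<k$, belongs to $C^{\kappa'}(\mathcal I)$ (DeVore and Lorentz 1993, Chapter 2, Sections 8 and 9). So (A4.3) holds along a sequence if $(\mu_0,\lambda_0)$ maximizes $|\nabla_{\lambda_0}H(\mu_0)|$ subject to $\lambda_0\le\lambda$ and all arguments lying in $\mathcal I$.

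Put $g=\lambda^{1/s}$ and $n=\lfloor g^{-(2s+D)+2D/k}\rfloor$. Let $\phi$ be the $(\lceil s\rceil+1)$th power of a smooth function with values in $[0,1]$, chosen so that $\phi(0,\cdot)=1$ on a cube of volume $0.9$. In (A4.1) take $\iota=0$ and $\zeta=\lambda_0\sum\omega_\nu\phi_\nu$.

The $\omega_\nu$ are i.i.d., and $1-\omega_\nu$ is binomial with parameters $k$ and $1/2$. It is conditioned to be even under the first prior and odd under the second. The two laws of $\omega_\nu$ have the same moments of all orders below $k$.

The index $m=H(\mu_0+\zeta)$ depends on $D$ coordinates and has bounded $C^s$ norm. For links in $C^s$, this follows by composition. For $G_\kappa$, the nonsmooth part of $H$ contributes $\sum(\lambda_0\omega_\nu)_+^\kappa\phi_\nu^\kappa$, and $\phi^\kappa\in C^s$. Thus both priors are supported on $\mathcal P(M)$ for large $M$.

*Separation.* The prior means of $m(t)$ differ by $2^{1-k}\nabla_{\lambda'}H(\mu_0)$, where $\lambda'=\lambda_0\sum_\nu\phi_\nu(t)$. For small $g$, the set of $v$ with $\sum_\nu\phi_\nu(\tau,v)=1$ has $\pi$-measure at least $0.8$. By (A4.3), the prior means of $\theta(\tau)$ therefore differ by at least $2^{1-k}(0.8-0.4)\Omega$. The prior means of the centring constant differ by $O(g\Omega)$.

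Under either prior, $m_1(\tau)$ is a sum of independent contributions of the cubes, each of size $O(\lambda g^{D-1})$. Its standard deviation is $O\{\lambda g^{(D-1)/2}\}$. By (A4.2), this is $o(\lambda^{\kappa'})$ and hence $o(\Omega)$.

*Total variation.* Condition on the design. The responses belonging to different cubes are then independent under both mixtures. Let cube $\nu$ contain $N_\nu$ observations, and expand their likelihood ratio
$$\prod_i\{1+\lambda_0\omega_\nu\phi_\nu(T_i)W(Y_i)\}.$$
Products of the $W(Y_i)$ over distinct index sets are orthogonal under $P_0$. Terms of degree below $k$ cancel between the two priors. Hence the squared $L_2(P_0)$ distance between the two mixture densities in this cube is at most
$$4\sum_{r\ge k}\binom{N_\nu}{r}(C\lambda^2)^r .$$
We have $E\binom{N_\nu}{r}\le(ng^D)^r/r!$ and $ng^D\lambda^2\le g^{2D/k}$. So the expectation of this bound is $O(g^{2D})$.

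Each cube thus contributes $O(g^D)$ to the expected total variation distance. Summing over the cubes gives $O(g)$, which tends to zero.

Along the chosen sequence of sample sizes, the minimax error is therefore at least of order
$$\lambda^{\kappa'}\asymp n^{-\kappa's/(2s+D-2D/k)} .$$
Letting $k\to\infty$ and $\kappa'\downarrow\kappa(G)$ shows that no exponent above $\rho_3$ is attainable. ∎

## References

Birgé, L. and Massart, P. (1995) Estimation of integral functionals of a density. *Ann. Statist.* **23**, 11–29.

Bonvini, M. and Kennedy, E. H. (2022) Fast convergence rates for dose-response estimation. arXiv:2207.11825, version of April 2026.

Cho, Y. and Liu, M. (2026) Effect-wise inference for smoothing spline ANOVA on tensor-product Sobolev space. arXiv:2602.02753.

DeVore, R. A. and Lorentz, G. G. (1993) *Constructive approximation.* Springer, Berlin.

Fan, J., Härdle, W. and Mammen, E. (1998) Direct estimation of low-dimensional components in additive models. *Ann. Statist.* **26**, 943–971.

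Fan, J., Heckman, N. E. and Wand, M. P. (1995) Local polynomial kernel regression for generalized linear models and quasi-likelihood functions. *J. Amer. Statist. Assoc.* **90**, 141–150.

Härdle, W., Huet, S., Mammen, E. and Sperlich, S. (1998) Semiparametric additive indices for binary response and generalized additive models. Manuscript, November 1998.

Hengartner, N. W. and Sperlich, S. (2005) Rate optimal estimation with the integration method in the presence of many covariates. *J. Multivariate Anal.* **95**, 246–272.

Horowitz, J. L. and Mammen, E. (2004) Nonparametric estimation of an additive model with a link function. *Ann. Statist.* **32**, 2412–2443.

Huang, J. Z. (1998) Functional ANOVA models for generalized regression. *J. Multivariate Anal.* **67**, 49–71.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024) Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* **52**, 793–816.

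Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017) Non-parametric methods for doubly robust estimation of continuous treatment effects. *J. Roy. Statist. Soc. B* **79**, 1229–1245.

Kerkyacharian, G. and Picard, D. (1996) Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24**, 485–507.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

Linton, O. B. and Nielsen, J. P. (1995) A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* **82**, 93–100.

Liu, R., Härdle, W. K. and Zhang, G. (2017) Statistical inference for generalized additive partially linear models. *J. Multivariate Anal.* **162**, 1–15.

Newey, W. K. (1994) Kernel estimation of partial means and a general variance estimator. *Econometric Theory* **10**, 233–253.

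Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Sperlich, S., Tjøstheim, D. and Yang, L. (2002) Nonparametric estimation and testing of interaction in additive models. *Econometric Theory* **18**, 197–251.

Stone, C. J. (1994) The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* **22**, 118–171.

Tjøstheim, D. and Auestad, B. H. (1994) Nonparametric identification of nonlinear time series: projections. *J. Amer. Statist. Assoc.* **89**, 1398–1409.

Tsybakov, A. B. (2009) *Introduction to nonparametric estimation.* Springer, New York.

Wahl, M. (2014) A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Yu, K., Park, B. U. and Mammen, E. (2008) Smooth backfitting in generalized additive models. *Ann. Statist.* **36**, 228–260.
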